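# A Short Proof of the Regret Bound for Information Design with a Strategic Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer who does not know her receiver's prior can infer it from his actions, but a forward-looking receiver may try to mislead her. Li and Lin (2026) give a regret bound of $O\big(\frac{1}{1-\gamma}\log^2T\big)$ for this problem, against both a static and a dynamic benchmark, where $\gamma$ is the receiver's discount factor. We give a short, self-contained proof of this bound under the same assumptions. The main step perturbs each signal in proportion to the receiver's expected loss after it. This one perturbation makes any dynamic strategy robust to small errors in the prior, so no characterization of optimal strategies is needed.

## 1 Introduction

To persuade a receiver (he), an information designer (she) must know how he will read her signals. That depends on his prior belief, which Kamenica and Gentzkow (2011) take as known. When it is unknown and the two meet repeatedly, she can experiment, and he can respond strategically to her experiments.

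For example, suppose a platform advises a merchant each day on whether to buy advertising. The merchant's purchases show how optimistic he is about demand. He may therefore pass up a good offer today in order to look pessimistic and receive more informative advice later.

How much does not knowing the prior cost the designer? The main result of Li and Lin (2026, Theorem 3) bounds the cost over $T$ periods by $O\big(\frac1{1-\gamma}\log^2T\big)$, relative to the best dynamic strategy for a known prior. We give a simpler proof of this guarantee. Our algorithm has the same two phases as theirs, but its second phase is different.

The first phase estimates the prior by binary search, with delays that make manipulation unprofitable. This method is theirs, and we only shorten its analysis.

The second phase is *robustification*: a strategy designed for the estimate must be made to work for the true prior. The difficulty is that strengthening a recommendation can lower the receiver's payoff, which weakens his incentive to obey in earlier periods. Li and Lin first reduce to history-independent strategies. They then robustify each period's scheme, repair the receiver's payoff in two separate cases, and track additive errors backward in time (their Lemmas 4–6 and 9 and Theorem 2).

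We replace these steps by one formula, equation (3). We measure the receiver's *loss* relative to full information, and strengthen each recommendation in proportion to the loss it carries. His loss then never increases, and every obedience constraint gains the same *multiplicative* margin. A small relative error in the prior changes all losses by a small relative amount, so the margin survives.

The argument applies to arbitrary history-dependent strategies. This matters, because the reduction to history-independent strategies does not hold in general (Proposition 1). We also show that a small change to the first phase gives regret $O(\log T)$ for fixed $\gamma$ (Proposition 2). Neither proposition is used in the main proof, which is contained in Section 3.

### 1.1 Related Work

The closest work is Li and Lin (2026), from which we take the model, the theorem and the two-phase design. Their search extends that of Li and Lin (2025) for myopic receivers. Slowing down a learner to limit manipulation goes back to repeated pricing (Amin, Rostamizadeh and Syed, 2013; Mohri and Muñoz Medina, 2014). Haghtalab et al. (2022) develop it for general Stackelberg games.

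Our proof also builds on robust persuasion. Zu, Iyer and Xu (2021) move each posterior toward a belief at which its action is strictly optimal, and reveal the state with the leftover probability. Li and Lin (2026) use further revelation to compensate the receiver. We use both ideas. What we add is the loss-proportional size of the perturbation and the resulting multiplicative analysis.

Finally, future disclosure is a familiar reward in dynamic information provision, and silence a familiar punishment (Zhao et al., 2020; Ball, 2023). Bernasconi et al. (2023) show that history dependence helps in persuading a farsighted receiver in a Markov decision process. Our proofs invoke no result from any of these papers.

## 2 Models and Preliminaries

### 2.1 Models

**Single-period game.** The state set $\Omega$ and the action set $A$ are finite. The designer's and receiver's payoffs are $u,v:A\times\Omega\to[0,1]$. The designer chooses a *signaling scheme* $\pi$, which sends signal $s$ with probability $\pi(s|\omega)$ in state $\omega$. She may use any finite number of signals (Section 4 shows that $2|\Omega|+1$ suffice), and we discard signals that are never sent. The receiver sees the scheme and the signal, and then acts.

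**$T$-period learning process.** The game is played $T\ge2$ times with independent states. The designer commits to a *strategy*, which chooses each scheme as a function of past schemes, signals and actions. She maximizes her undiscounted expected payoff under the true state distribution $\mu_D$.

The receiver believes that the states are drawn from $\mu_R$. He *best responds*, maximizing his expected payoff under that belief with discount factor $\gamma\in(0,1)$. The designer knows everything except $\mu_R$.

**Benchmarks and regrets.** Let $\mathcal U_n^{**}(\mu)$ be the supremum of the designer's payoff over all $n$-period strategies and all best responses of a receiver with belief $\mu$. A randomized best response is a lottery over pure best responses, so pure ones suffice in this supremum.

The *dynamic benchmark* is $\mathcal U_T^{**}(\mu_R)$, and the *static benchmark* is $T\,\mathcal U_1^{**}(\mu_R)$. The regrets $\mathrm{Reg}^{\mathrm{dynamic}}$ and $\mathrm{Reg}^{\mathrm{static}}$ are these benchmarks minus the designer's expected payoff. She can always repeat one scheme regardless of history, so $\mathrm{Reg}^{\mathrm{static}}\le\mathrm{Reg}^{\mathrm{dynamic}}$.

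### 2.2 Regularity Assumptions

We make the four assumptions of Li and Lin (2026). The second is their exclusion of weakly dominated actions, in the form in which they use it.

**Assumption 1.** The distribution $\mu_D$ has full support, and $\min_\omega\mu_R(\omega)\ge p_0$ for a known $p_0>0$.

**Assumption 2.** There is $D>0$ such that each action $a$ has a belief $\eta_a$ with $\mathbb E_{\omega\sim\eta_a}[v(a,\omega)-v(b,\omega)]\ge D$ for all $b\ne a$.

**Assumption 3.** Each state $\omega$ has a unique receiver-optimal action $a^*_\omega$. Hence there is $G>0$ with $v(a^*_\omega,\omega)-v(b,\omega)\ge G$ for all $\omega$ and all $b\ne a^*_\omega$.

**Assumption 4.** Some two states $\omega_1,\omega_2$ are *distinguishable*, meaning that $a^*_{\omega_1}\ne a^*_{\omega_2}$.

Note that $D,G\le1$. Throughout, we set
$$p=\tfrac12\min\Big\{p_0,\ \min_\omega\mu_D(\omega)\Big\},\qquad \varepsilon=\frac{pD}{4T^4}.$$
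Two beliefs $\mu,\nu$ are *close* if $|\ln(\nu(\omega)/\mu(\omega))|\le\varepsilon$ for all $\omega$.

All priors below have full support, so they agree on which histories have positive probability. A best response remains optimal after every such history.

## 3 Learning to Achieve No Regret Against Both Benchmarks

### 3.1 Learning the Strategic Receiver's Belief

Let $i,j$ be distinguishable states, and write $a=a^*_i$ and $r=\mu_R(i)/\mu_R(j)\in[p,1/p]$. We first construct a scheme that compares $r$ with a guess $q\in[p,1/p]$. Define
$$f(y)=\min_{b\ne a}\Big\{y\,\big[v(a,i)-v(b,i)\big]+v(a,j)-v(b,j)\Big\}.$$
This is a minimum of lines with slopes in $[G,1]$, and $f(0)\le-G$. So $f$ is increasing, has a unique zero $\theta\ge G$, and satisfies $|f(y)|\ge G|y-\theta|$.

Let $\pi_q$ send signal $s_0$ with probability $\frac{\theta}{\theta+q}$ in state $i$, with probability $\frac{q}{\theta+q}$ in state $j$, and never in other states. Otherwise it sends $s_1$. After $s_0$, the receiver's odds of $i$ against $j$ are $\theta r/q$. The one-period advantage of $a$ over the best other action is therefore
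$$\Delta(q)=\frac{q}{\theta r+q}\,f\Big(\frac{\theta r}{q}\Big).$$
This has the sign of $r-q$, and
$$|\Delta(q)|\ \ge\ \frac{G\,|r-q|}{r+q/\theta}\ \ge\ \frac{G^2p}{2}\,|r-q|.\tag{1}$$

> **Algorithm 1: Learning the belief**
>
> *Parameters:* $\tau=\frac{p\varepsilon}{8}$, $\ k=\big\lceil\log_2\frac1{p\tau}\big\rceil$, $\ m=\big\lceil\frac1{1-\gamma}\ln\frac{2}{(1-\gamma)G^2p\tau}\big\rceil$.
>
> *Search on a distinguishable pair $(i,j)$.* Start with $[q_-,q_+]=[p,1/p]$. Perform the following test $k$ times, and return $q_-$.
>
> 1. Let $q$ be the midpoint. Use $\pi_q$ until $s_0$ occurs, and record the action taken in that period.
> 2. Use $\pi_q$ for $m$ more periods.
> 3. Set $q_-=q$ if the recorded action is $a^*_i$, and $q_+=q$ otherwise.
>
> *Estimate.* For each $\omega\ne\omega_1$, search on $(\omega,\omega_1)$ if this pair is distinguishable, and on $(\omega,\omega_2)$ otherwise. Each ratio $\mu_R(\omega)/\mu_R(\omega_1)$ is a product of at most two of the searched ratios. Let $w(\omega)$ be the corresponding product of returned values, with $w(\omega_1)=1$. Output $\hat\mu=w/\sum_\omega w(\omega)$.

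Let $T_0\le T$ be the number of periods used. The algorithm is cut off if the horizon ends first.

**Lemma 1.** *Against any best response, $\mathbb E[T_0]\le|\Omega|\,k\,(1/p+m)$. If Algorithm 1 finishes, then $\hat\mu$ is close to $\mu_R$. Both statements hold whatever strategy the designer uses afterward.*

*Proof.* Under $\mu_D$, the scheme $\pi_q$ sends $s_0$ with probability at least $p$. So each test lasts at most $1/p+m$ periods in expectation, which gives the first statement.

In a recorded period, the receiver could switch to myopic play. The next $m$ schemes are $\pi_q$ whatever he does, so myopic play is optimal in those periods. All later periods together are worth at most $\gamma^m/(1-\gamma)\le G^2p\tau/2$. The recorded action therefore sacrifices at most $G^2p\tau/2$ of current payoff.

By (1), he takes $a^*_i$ if $r>q+\tau$ and does not take it if $r<q-\tau$. Hence $q_--\tau\le r\le q_++\tau$ throughout the search. At the end $q_+-q_-\le\tau$, so $|q_--r|\le2\tau$. Since $q_-,r\ge p$, we get $|\ln(q_-/r)|\le 2\tau/p=\varepsilon/4$.

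Each $w(\omega)$, and hence also their sum, is thus correct up to a factor $e^{\pm\varepsilon/2}$. So $\hat\mu$ is close to $\mu_R$. ∎

### 3.2 Proportional Robustification of Dynamic Strategies

**Plans.** An *$n$-period plan* $P$ consists of a scheme $\pi$ and, for each signal $s$, a recommended action $a_s$ and an $(n-1)$-period plan $P_s$. The $0$-period plan is empty. The *subplans* of $P$ are $P$ itself and the subplans of the $P_s$.

A plan defines a strategy. The designer uses $\pi$ and continues with $P_s$ if the receiver takes $a_s$ after $s$. If he disobeys, she reveals nothing from then on.

Conversely, any strategy together with a pure response *traces* a plan. After each sequence of signals, the plan records the scheme used and the action taken.

**Losses.** Maximizing the receiver's payoff is the same as minimizing his loss
$$\ell(a,\omega)=v(a^*_\omega,\omega)-v(a,\omega)\in[0,1].$$
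Fix a belief $\mu$ with all entries at least $p$, and let $n\le T$. Let $L(P)\le n$ be his expected discounted loss from obeying an $n$-period plan $P$. His least loss from $n$ periods without information is
$$N_n=\sum_{t=0}^{n-1}\gamma^t\,\min_a\mathbb E_{\omega\sim\mu}\,\ell(a,\omega).$$
For each signal $s$ and action $b$, define nonnegative vectors indexed by states:
$$x_s(\omega)=\mu(\omega)\pi(s|\omega),\qquad c_s(\omega)=\ell(a_s,\omega)+\gamma L(P_s),\qquad d_b(\omega)=\ell(b,\omega)+\gamma N_{n-1}.$$
Weighted by the probability of $s$, obeying costs $x_s\cdot c_s$, while taking $b$ and then acting without information costs $x_s\cdot d_b$. In particular,
$$L(P)=\sum_s x_s\cdot c_s.\tag{2}$$

**The robustified plan.** Let $\alpha=1/T^2$ and $\delta=p/T^3$. We define a plan $P'$ from $P$ and $\mu$ recursively. It sends each signal $s$ of $P$ with probability
$$\pi'(s|\omega)=(1-\alpha)\,\pi(s|\omega)+\delta\,(x_s\cdot c_s)\,\frac{\eta_{a_s}(\omega)}{\mu(\omega)},\tag{3}$$
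and then recommends $a_s$ and continues with the robustification $P_s'$ of $P_s$. By (2), these probabilities sum to at most $1-\alpha+\delta T/p=1$.

With the remaining probability, $P'$ switches to *full revelation*. In this and every later period, it announces the state $\omega$ by a new signal and recommends $a^*_\omega$. These new signals carry zero loss.

**Lemma 2 (Proportional robustification).** *Let $n\le T$ and $\min_\omega\mu(\omega)\ge p$. Suppose an $n$-period strategy and a pure best response for belief $\mu$ give the designer payoff $U$, and let $P$ be the plan they trace. Then $P'$ gives her at least $U-1$ against every best response of every receiver whose belief is close to $\mu$.*

*Proof.* *Step 1: the original plan.* Against the original strategy, the receiver can take any action $b$ and then ignore all further signals. Since he best responds, every subplan of $P$ satisfies
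$$x_s\cdot c_s\le x_s\cdot d_b\qquad\text{for all $s$ and all } b\in A.\tag{4}$$
Taking $b=a_s$ shows that the continuation term in $c_s$ is at most the one in $d_b$. Assumption 2 then gives
$$\eta_{a_s}\cdot(d_b-c_s)\ge D\qquad\text{for all } b\ne a_s.\tag{5}$$

*Step 2: a multiplicative margin.* We use primes for the vectors of $P'$. By (3),
$$x'_s=(1-\alpha)x_s+\delta\,(x_s\cdot c_s)\,\eta_{a_s}.$$
The entries of $c_s$ are at most $T$, and $\delta T\le\alpha$, so
$$x'_s\cdot c_s\le(1-\alpha+\delta T)\,x_s\cdot c_s\le x_s\cdot c_s.\tag{6}$$
By induction on the length, robustification does not increase the loss of any subplan. Indeed, $L(P'_s)\le L(P_s)$ gives $c'_s\le c_s$, and then (2) and (6) give $L(P')\le L(P)$.

For $b\ne a_s$, inequalities (4), (5) and (6) give
$$x'_s\cdot(d_b-c_s)\ \ge\ \delta D\;x_s\cdot c_s\ \ge\ \delta D\;x'_s\cdot c_s.$$
Since $c'_s\le c_s$, we conclude that
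$$x'_s\cdot d_b\ \ge\ (1+\delta D)\;x'_s\cdot c'_s.\tag{7}$$
For the new signals $c'_s=0$, so (7) holds for every signal of every subplan of $P'$.

*Step 3: changing the belief.* Hold $P'$ fixed and replace the receiver's belief $\mu$ by a close belief $\nu$. As a function of the belief, each side of (7) is a polynomial of degree at most $T$ with nonnegative coefficients, or a minimum of such polynomials. Each side therefore changes by a factor in $[e^{-T\varepsilon},e^{T\varepsilon}]$. Since $e^{2T\varepsilon}=e^{\delta D/2}<1+\delta D$, inequality (7) still holds under $\nu$ with some factor greater than $1$.

Its two sides cannot both vanish, because $\ell(a_s,\omega)+\ell(b,\omega)>0$ in every state by Assumption 3. Thus $x'_s\cdot d_b>x'_s\cdot c'_s$ under $\nu$. By backward induction, every best response for $\nu$ obeys $P'$.

*Step 4: the designer's payoff.* By (3), $\pi'(s|\omega)\ge(1-\alpha)\pi(s|\omega)$. Every sequence of states, signals and actions under $P$ therefore keeps at least a fraction $(1-\alpha)^n$ of its probability under $P'$. As $u\ge0$ and $U\le T$, her payoff is at least $(1-\alpha)^nU\ge U-\alpha T^2=U-1$. ∎

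### 3.3 Full Learning Algorithm with $O(\log^2T)$ Regret

> **Algorithm 2: Learning and robustification**
>
> 1. Run Algorithm 1 to obtain $\hat\mu$. Let $n=T-T_0$, and stop if $n=0$.
> 2. Choose an $n$-period strategy and a pure best response for belief $\hat\mu$ that give the designer at least $\mathcal U_n^{**}(\hat\mu)-1$. Let $P$ be the plan they trace.
> 3. Construct $P'$ with $\mu=\hat\mu$, and use it for the remaining $n$ periods.

**Theorem 1.** *Under Assumptions 1–4, and against every best response of the receiver, Algorithm 2 satisfies*
$$\mathrm{Reg}^{\mathrm{static}}\ \le\ \mathrm{Reg}^{\mathrm{dynamic}}\ \le\ |\Omega|\,k\Big(\frac1p+m\Big)+3.$$
*In particular, both regrets are $O\big(\frac1{1-\gamma}\log^2T\big)$, with a constant that depends only on $|\Omega|$, $p$, $G$ and $D$.*

*Proof.* Condition on the history of the first phase, and suppose that $n\ge1$. By Lemma 1, $\hat\mu$ and $\mu_R$ are close. In particular, the entries of $\hat\mu$ are at least $2pe^{-\varepsilon}\ge p$.

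Lemma 2 with $\mu=\hat\mu$ shows that the designer earns at least $\mathcal U_n^{**}(\hat\mu)-2$ in the second phase. Lemma 2 with $\mu=\mu_R$ shows that $\mathcal U_n^{**}(\hat\mu)\ge\mathcal U_n^{**}(\mu_R)-1$.

Moreover, $\mathcal U_T^{**}(\mu_R)\le T_0+\mathcal U_n^{**}(\mu_R)$. Indeed, any $T$-period strategy and best response earn at most $T_0$ in the first $T_0$ periods, and what remains is an $n$-period strategy and a best response to it.

The designer therefore earns at least $\mathcal U_T^{**}(\mu_R)-T_0-3$. This also holds trivially when $n=0$. Taking expectations and applying Lemma 1 gives the displayed bound.

For the last statement, regret never exceeds $T$, so we may assume that $\frac1{1-\gamma}\le T$. With $\Lambda=\ln\frac{T}{pGD}$, we then have $k=O(\Lambda)$ and $m=O\big(\frac{\Lambda}{1-\gamma}\big)$. The regret is thus $O\big(\frac{|\Omega|}{p}\Lambda+\frac{|\Omega|}{1-\gamma}\Lambda^2\big)$, with an absolute constant. ∎

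## 4 Discussion

Theorem 1, like the theorem of Li and Lin (2026), is a statement about regret. We make no claim about the time needed to solve the known-prior problem in step 2 of Algorithm 2. We close with three further points.

First, a fixed set of $2|\Omega|+1$ signals suffices. In each subplan of $P$, working backward from the last period, rescale the probabilities $\pi(s|\cdot)$ by weights $z_s\ge0$. Require the result to be a scheme ($|\Omega|$ equations) with the same loss (one equation). This preserves (4), which is the only consequence of best responding used in Lemma 2. The designer's payoff is linear in $z$, so it is maximized at a vertex, where at most $|\Omega|+1$ weights are nonzero. Robustification adds at most $|\Omega|$ signals.

Second, the dynamic benchmark requires history dependence. Li and Lin (2026, Proposition 1 and Lemma 6) state that it is attained by a *history-independent* strategy. This is a fixed sequence of schemes whose signals are recommended actions, obeyed under the threat of silence. Such a strategy must pay the same future reward after every recommendation, including those that need no reward.

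**Proposition 1.** *In the three-state example of Li and Lin (2026, Section 4.2), with $T=2$ and $\gamma=2/3$, the dynamic benchmark strictly exceeds the payoff of every history-independent strategy.*

See Appendix A.1. Theorem 1 bounds regret against the benchmark as defined, and hence also against the smaller history-independent one.

Third, the long delay is needed only once per search. As the search interval shrinks, so does the receiver's gain from steering the search. Related ideas appear in repeated pricing (Drutsa, 2017; Haghtalab et al., 2022).

**Proposition 2.** *With a modified search, both regrets are $O\big(\frac1{1-\gamma}\log\frac2{1-\gamma}\cdot\log T\big)$.*

See Appendix A.2. We leave open the optimal joint dependence on $T$ and $\gamma$.

## A Omitted Proofs in Section 4

### A.1 Proof of Proposition 1

States and actions are both labeled $1,2,3$, and the common prior is $(0.2,0.3,0.5)$. The receiver earns $1$ for matching the state and $0$ otherwise, so he earns $0.5$ without information. The designer earns $1,\frac12,0$ from actions $1,2,3$. For a given period, let $x_{a\omega}$ be the joint probability of recommendation $a$ and state $\omega$, and let $X_a=\sum_\omega x_{a\omega}$.

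*History-independent strategies.* Let $U_1,U_2$ be the designer's payoffs in the two periods. Let $0.5+g$ be the receiver's payoff in period 2, where $0\le g\le0.5$.

Obedience in period 1 requires $x_{13}\le x_{11}+\gamma gX_1$ and $x_{23}\le x_{22}+\gamma gX_2$. Hence
$$U_1=X_1+\tfrac12X_2\le\big(2x_{11}+\tfrac12x_{21}\big)+(x_{12}+x_{22})+\gamma gU_1\le0.7+\gamma gU_1.$$

In period 2, $u+v$ is at most $2,\frac32,1$ in the three states, which gives $U_2\le0.85-g$. Also, $u+\frac v2$ is at most $\frac32,1,\frac12$ in the three states, except that it equals $1$ for action $1$ in state $3$. Obedience gives $x_{13}\le x_{11}\le0.2$, so $U_2\le0.7-g/2$. Therefore
$$U_1+U_2\le\frac{0.7}{1-2g/3}+\min\Big\{0.7-\frac g2,\ 0.85-g\Big\}.$$
The right side is convex on $[0,0.3]$ and on $[0.3,0.5]$. Its values at $0$, $0.3$ and $0.5$ are $1.4$, $1.425$ and $1.4$. So $U_1+U_2\le1.425$.

*A better plan.* In period 1, recommend action $3$ with probability $\frac14$ in state $3$, and action $1$ in all other cases. Then $X_1=0.875$. The receiver's largest current gain from disobeying recommendation $1$ is $(0.375-0.2)/0.875=0.2$.

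In period 2, recommend the matching action in states $1$ and $2$. In state $3$, recommend action $1$ with probability $\frac25$. With the remaining probability, recommend action $3$ if the first recommendation was $1$, and action $2$ if it was $3$.

Obedience is optimal in both second-period schemes. They give the designer and receiver $(0.55,0.8)$ and $(0.7,0.5)$, respectively. In period 1, recommendation $3$ is myopically optimal, and obeying recommendation $1$ earns the reward $\gamma(0.8-0.5)=0.2$. So obedience is a best response, and the designer earns
$$0.875\,(1+0.55)+0.125\cdot0.7=1.44375>1.425.\qquad∎$$

### A.2 Proof of Proposition 2

Let $m_0$ and $m_1$ be the least integers with
$$\frac{\gamma^{m_0}}{1-\gamma}\le\frac{G^3p}{16},\qquad\frac{\gamma^{m_1}}{1-\gamma}\le\frac{G^2p\tau}{16}.$$
Modify each search as follows. While the width $h=q_+-q_-$ exceeds $\tau$, test the midpoint $q$ with delay $m_0$. Set $q_-=q-h/4$ if the recorded action is $a^*_i$, and $q_+=q+h/4$ otherwise. After the last test, keep its scheme for $m_1$ further periods.

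Consider a recorded period. Whatever the receiver does, the next $m_0$ schemes equal $\pi_q$, and the next $m_1$ schemes have the form $\pi_{q'}$ with $q'$ in the current interval. The signal probabilities are Lipschitz in $q'$ with constant $1/\theta\le1/G$. So his optimal one-period payoffs under these schemes differ by at most $h/G$.

Comparing with myopic play as in Lemma 1, the recorded action sacrifices at most
$$\frac{\gamma^{m_0}h/G+\gamma^{m_1}}{1-\gamma}\le\frac{G^2p}{2}\cdot\frac h4.$$
By (1), it reveals the sign of $r-q$ whenever $|r-q|>h/4$. Hence $r$ never leaves the interval, the final error is at most $\tau$, and $\hat\mu$ is close to $\mu_R$ as before.

Each test multiplies the width by $\frac34$, so
$$\mathbb E[T_0]\le|\Omega|\left[\Big(\frac1p+m_0\Big)\Big\lceil\log_{4/3}\frac1{p\tau}\Big\rceil+m_1\right]=O\Big(\frac1{1-\gamma}\log\frac2{1-\gamma}\cdot\log T\Big).$$
The proof of Theorem 1 bounds both regrets by $\mathbb E[T_0]+3$. ∎
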